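# Vox Paucorum: Learning from the Reliable Few with Two Labels per Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from a crowd in which each teacher labels two random examples and no example is labeled twice. An $\alpha$ fraction of the teachers is reliable, possibly a small minority, and the rest follow arbitrary fixed strategies. We show that such data suffices to learn a feature map in which the true classifier is $\epsilon$-close to a linear function of norm $2/\sqrt{\alpha}$. The classifier can then be learned from $O(1/(\alpha\epsilon))$ gold labels, which is optimal, and from none if reliable teachers dominate the vote. For classifiers with margin $\gamma$, under any distribution, the running time is $(1/(\alpha\gamma\epsilon))^{O(\log(1/(\alpha\epsilon)))}$. For fixed $\alpha$ and $\epsilon$, we obtain polynomial time for every class that is efficiently learnable by distribution-free statistical queries. A lower bound shows that, at this level of generality, the exponent must depend on $\epsilon$.

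## 1 Introduction

Dekel and Shamir [DS09] drew attention to a demanding form of learning from a crowd. The number of teachers is comparable to the number of examples, the learner does not control who labels what, and each example receives a single label. They showed that pruning the teachers who disagree with a trained classifier can improve the labels even here, and they asked for learning algorithms designed for such data.

Pruning reduces noise, but the learner ultimately wants the true classifier. A teacher who errs systematically on a small region will usually survive any test based on a handful of labels. The remaining noise depends on the instance, and noise of this kind makes even halfspaces computationally hard to learn. If the reliable teachers are outnumbered, the trained classifier may follow the wrong teachers altogether. Is repeated labeling then unavoidable?

We show that two labels per teacher are enough. Our algorithm uses no gold labels and makes no attempt to judge individual teachers. It outputs a feature map, and every large-margin classifier that is followed by an $\alpha$ fraction of the crowd is nearly a linear function of these features, with norm at most $2/\sqrt\alpha$. In effect, the margin $\gamma$ is replaced by $\sqrt{\alpha}/2$, and the number of gold labels needed falls from order $1/(\gamma^2\epsilon)$ to order $1/(\alpha\epsilon)$. With one label per teacher and $\alpha\le 1/2$, no saving is possible. When reliable teachers dominate, minimizing the hinge loss of the unpruned labels over the new features recovers the truth.

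The idea is as follows. The crowd defines a kernel, in which two instances are similar if a random teacher tends to label them alike. The true classifier has small norm in this kernel. We cannot evaluate the kernel at given instances, but pairs of labels let us measure its averages. We therefore build a surrogate that passes a family of tests, which are themselves built from the surrogate. The surrogate need not be close to the crowd's kernel, since the bad teachers may be unlearnable. Our main step is to show that it must nevertheless represent the true classifier accurately.

The same scheme applies to every class that is learnable by distribution-free statistical queries. This gives an analogue for crowds of Kearns' theorem on random noise [Kea98]. We also prove that our number of gold labels is optimal, and that the general theorem cannot be made polynomial in $1/\epsilon$.

After reviewing related work, we define the model in Sec. 2. The results are stated in Sec. 3 and proved in Sec. 4. Open questions appear in Sec. 5.

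### 1.1 Related Work

The closest work is that of Awasthi, Blum, Haghtalab and Mansour [ABHM17], who learn any PAC-learnable class when an $\alpha$ fraction of the teachers is perfect (see also [ZS23]). Their algorithms rely on repeated labeling, and on putting chosen questions to teachers and to an expert. Single labels are treated in [KLA18], for teachers whose errors do not depend on the instance given its class.

If teacher identities are ignored, a crowd with an $\eta<1/2$ fraction of bad teachers produces Massart noise. Halfspaces can then be learned efficiently to error $\eta+\epsilon$ [DGT19]. Doing better is hard for statistical query algorithms [NT22], and error $o(\eta)$ is hard under subexponential hardness of LWE [DKMR22].

In learning from untrusted batches [QV18, JO20], bad sources are stronger than ours, since they need not follow fixed strategies. Batches of size $n$ then determine an expectation only to order $\eta/\sqrt n$, so simulating queries of tolerance $\tau$ in this way takes order $\eta^2/\tau^2$ labels per teacher. The use of a few gold labels follows the semi-verified model [CSV17]. Cross moments within small batches are used to learn linear representations for regression in [KSS$^+$20].

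We borrow several techniques. The surrogate is built by the boosting argument behind regularity lemmas and multicalibration [TTV09, HKRR18], with polynomial tests as in [GKSZ22]. Lemma 8 combines Newman's polynomials [New64] in the manner of [BRS95, KS08]. Lemma 9 uses random hyperplane hashing [Cha02] and the standard device of running a query algorithm against a reference distribution (see [Fel17]).

## 2 Setting and Notation

Let $\mathcal D$ be an arbitrary unknown distribution on an instance space $\mathcal X$. A *crowd* is a distribution $\pi$ over teachers. As in [DS09], each teacher $t$ has a possibly randomized strategy that is fixed in advance. We write $h_t(x)\in[-1,1]$ for the expected label that $t$ gives to $x$. A *pair* $(x,y,x',y')$ is generated by drawing $t\sim\pi$ and $x,x'\sim\mathcal D$ independently, and letting $t$ assign labels $y,y'\in\{-1,+1\}$ using independent coins. The learner receives independent pairs, which also supply unlabeled examples. A *gold example* for a classifier $f:\mathcal X\to\{-1,+1\}$ is $(x,f(x))$ with $x\sim\mathcal D$.

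In [DS09], $m$ examples are assigned uniformly at random to $k$ teachers. Order $\min(k,m^2/k)$ teachers then receive at least two examples. Choosing $N$ of them at random yields $N$ pairs, up to total variation distance $N^2/k$. Our results therefore apply to that model for large $m$ when $m/k=\Theta(1)$, and even when $k$ is nearly quadratic in $m$.

We call $f$ *$\alpha$-supported* if there is a real weighting $\nu$ of the teachers such that
$$
\mathbb E_t[\nu(t)^2]\le 1/\alpha
\qquad\text{and}\qquad
\mathbb E_t[\nu(t)h_t(x)]=f(x)\ \text{ for almost every } x .
$$
This holds if an $\alpha$ fraction of the teachers label by $f$, whatever the others do. No teacher needs to be perfect. Suppose that each teacher $t$ in a set $I$ flips the label of $f$ at its own unknown rate $e_t$. Then $f$ is $\alpha$-supported for $\alpha=\mathbb E_t[\mathbf 1(t\in I)(1-2e_t)^2]$, with $\nu(t)=\mathbf 1(t\in I)(1-2e_t)/\alpha$.

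A *feature map* $\phi$ sends $\mathcal X$ into a Euclidean unit ball. Throughout, $\alpha\in(0,1]$, $\epsilon,\gamma\in(0,1/4]$, and $\Lambda=2/\sqrt\alpha$. We say that $\phi$ *linearizes* $f$ if
$$
\mathbb E_x\big|f(x)-\langle u,\phi(x)\rangle\big|\le\epsilon
\quad\text{for some } u \text{ with } \|u\|\le\Lambda .
$$

When $\mathcal X$ lies in the unit ball of a Hilbert space, $f$ *has margin $\gamma$* if $f(x)\langle w,x\rangle\ge\gamma$ almost surely, for some unit vector $w$. Running times count real arithmetic operations and evaluations of $\langle x,x'\rangle$, so kernels are allowed. Logarithms are to base 2.

A *$(Q,\tau)$-learner* for a class $\mathcal F$ is a possibly randomized algorithm with the following property. For every distribution $\mathcal D'$ and every $f\in\mathcal F$, it asks at most $Q$ queries $q:\mathcal X\times\{-1,+1\}\to[-1,1]$, and receives $\mathbb E_{\mathcal D'}[q(x,f(x))]$ up to an arbitrary error of at most $\tau\le 1$. With probability at least $2/3$, it then outputs a classifier with error at most $1/4$. Such a learner is only required to work on noise-free data.

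## 3 Results

### 3.1 Two Labels Can Suffice

The algorithm maintains test functions $g_1,g_2,\ldots:\mathcal X\to[-1,1]$ and a coefficient map $c(x)=(c_1(x),c_2(x),\ldots)$, both initially empty. It calls a subroutine that turns a feature map into a positive semidefinite kernel $\kappa$ with $\kappa(x,x)\le1$. Given a number of rounds $T$, let $\xi=1/(48T^4)$. Round $j$ uses fresh data and has four steps.

1. For $i,l<j$, estimate $G_{il}=\mathbb E[g_i(x)\,y\;g_l(x')\,y']$ to accuracy $\xi$, symmetrically in $i,l$. Add $2T\xi I$ to the estimated matrix and call the result $\hat G$.
2. Multiply $c(x)$ by $\min\{1,\,2/\|\hat G^{1/2}c(x)\|\}$, and then set $\phi_j(x)=\frac12\hat G^{1/2}c(x)$.
3. Obtain a kernel $\kappa$ from $\phi_j$, draw $x_0\sim\mathcal D$, and set $g_j=\kappa(\cdot,x_0)$.
4. For $i<j$, compute an estimate $m_i$ of $\mathbb E[g_jc_i]$ to accuracy $\xi$, and replace $c_i$ by $c_i-m_ig_j$. Set $c_j=g_j$.

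The output is $\phi_J$ for a uniformly random round $J$. It is evaluated at a new instance by replaying the rounds.

For large-margin classifiers, the subroutine simply returns
$$
\kappa(x,x')=\left(\frac{1+\langle x,x'\rangle+\langle\phi(x),\phi(x')\rangle}{3}\right)^{d}
\tag{1}
$$
for a suitable $d=O(\log(1/(\alpha\gamma\epsilon)))$. Our main result is the following.

**Theorem 1** *For a suitable $T$, the algorithm with kernel (1) uses at most*
$$
\left(\frac1{\alpha\gamma\epsilon}\right)^{O\left(\log\frac1{\alpha\epsilon}\right)}\mathrm{poly}(1/\delta)
$$
*pairs and operations. For every distribution and every crowd, with probability at least $1-\delta$, its output linearizes every $\alpha$-supported classifier with margin $\gamma$.*

The bound does not involve the dimension. The guarantee is also simultaneous: if the crowd contains several schools of thought, one feature map serves all of them.

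### 3.2 Margins Are Not Needed

With a different subroutine, the algorithm applies to general classes.

**Theorem 2** *Suppose that $\mathcal F$ has a $(Q,\tau)$-learner, and let $\mathcal T\ge Q$ bound its running time and the time to evaluate its queries and output. There is an algorithm that uses at most*
$$
\mathrm{poly}(\mathcal T,1/\delta)\cdot\left(\frac1{\tau\epsilon}\right)^{O(1/(\alpha\epsilon^4))}
$$
*pairs and operations and, with probability at least $1-\delta$, outputs a feature map that linearizes every $\alpha$-supported $f\in\mathcal F$.*

This covers arbitrary halfspaces over points of polynomial bit length [BFKV98]. Classes with low query complexity need not embed in halfspaces of low dimension [Pat26], and the proof uses no such embedding.

### 3.3 Using the Learned Features

Standard algorithms now complete the task. Let $\bar h(x)=\mathbb E_t[h_t(x)]$.

**Corollary 3** *Suppose that $\phi$ linearizes $f$.*

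*(a) Given $N$ gold examples, the Perceptron on the features $\phi$ yields a classifier with expected error at most $2\epsilon+4/(\alpha N)$.*

*(b) Suppose also that $f(x)\bar h(x)\ge\rho>0$ almost surely. Given $N$ fresh examples labeled by independent teachers, stochastic gradient descent on the hinge loss yields a classifier with expected error at most $(\epsilon+\Lambda/\sqrt N)/\rho$.*

Errors are measured against $f$. If a $1-\eta>1/2$ fraction of the teachers is perfect, part (b) applies with $\alpha=1/2$ and $\rho=1-2\eta$. Thus every class with an efficient statistical query learner can be learned to any fixed accuracy in polynomial time, without gold labels, even if 49% of the teachers are adversarial. With one label per teacher, this is hard already for halfspaces [NT22, DKMR22].

### 3.4 What Two Labels Can't Do

If $\alpha\le1/2$, single labels can be pure noise: let half of the teachers follow $f$ and half follow $-f$. The learner then needs the usual $\Omega(1/(\gamma^2\epsilon))$ gold examples. Pairs reduce this to $O(1/(\alpha\epsilon))$, and no further.

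**Theorem 4** *Let $\alpha\le1/800$, $\epsilon\le1/6$ and $\gamma\le\sqrt\alpha$. Suppose that a learner attains expected error $\epsilon$ whenever the target has margin $\gamma$ and an $\alpha$ fraction of the teachers is perfect. Then it needs $\Omega(1/(\alpha\epsilon))$ gold examples, even with unlimited time and unlimited pairs.*

Our features are computed from unlabeled data and estimated expectations over pairs. More generally, an *$n$-label query* asks for the expectation of a $[-1,1]$-valued function of $n$ random examples labeled by one random teacher. No algorithm of this type can make Theorem 2 polynomial in $1/\epsilon$.

**Theorem 5** *There is a constant $c>0$ for which the following holds. Let $M$ be a sufficiently large power of 4, and let $1/M\le\epsilon\le(\log M)^{-1/c}$. There are a class with a $(\mathrm{poly}(M),1/\mathrm{poly}(M))$-learner and a known distribution $\mathcal D$ with the following property. Suppose that an algorithm uses $n$-label queries, with $n\le c\log(1/\epsilon)$, and attains error $\epsilon$ with probability $1/2$ whenever 99% of the teachers are perfect. Then its number of queries or its inverse tolerance is at least*
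$$
M^{\,c\log(1/\epsilon)/\log\log M}.
$$

With repeated labeling, majority votes supply clean labels, and by boosting [AD98] this class needs only $\mathrm{poly}(M/\epsilon)$ queries. For statistical query learning in general, repeated labeling is therefore dispensable at fixed accuracy, but gives a superpolynomial advantage at inverse polynomial accuracy.

## 4 Proofs of Results from Sec. 3

We first reduce Theorems 1 and 2 to a statement that does not mention the crowd. Let $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel. For a function $\Delta$ with values in a Hilbert space, define
$$
\|\Delta\|_\kappa^2=\mathbb E_{x,x'}\big[\langle\Delta(x),\Delta(x')\rangle\,\kappa(x,x')\big]=\big\|\mathbb E_x[\Delta(x)\otimes\psi(x)]\big\|^2 .
$$

**Definition 6** *A* detector of strength $\theta$ *for $\mathcal F$ is a randomized procedure that, given a feature map $\phi$ and unlabeled examples, outputs a kernel with $\kappa(x,x)\le 1$. We require that $\mathbb E_\kappa\|f-A\|_\kappa^2\ge\theta$ whenever $f\in\mathcal F$, $A=\langle u,\phi(\cdot)\rangle$, $\|u\|\le\Lambda$ and $\mathbb E|f-A|>\epsilon$.*

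**Lemma 7** *Run the algorithm with a detector of strength $\theta$ and $T=\lceil8/(\delta\alpha^2\theta^2)\rceil$. With probability at least $1-\delta$, the output linearizes every $\alpha$-supported $f\in\mathcal F$. The total cost is polynomial in $T$ and in the cost of running the detector and evaluating its kernels, given the values of $\phi$.*

**Proof:** We analyze an idealized run in which any inaccurate estimate is replaced by the true value.

We first bound the coefficients. Step 2 shrinks them, and the map $c_i\mapsto c_i-\mathbb E[g_jc_i]g_j$ does not increase the $L_2(\mathcal D)$ norm. Hence $\|c_i\|_{L_2}\le1+T\xi\le2$ at all times. It follows that $|m_i|\le3$ and $|c_i(x)|\le4T$. By Hoeffding's inequality, $\mathrm{poly}(T)$ pairs make the real and idealized runs agree with probability at least $1-\delta/2$. Moreover, $\hat G$ is positive definite and
$$
G\preceq\hat G,\qquad c(x)^\top\hat Gc(x)\le c(x)^\top Gc(x)+3T\xi\cdot16T^3=c(x)^\top Gc(x)+1 .
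\tag{2}
$$

Let $H(x)\in L_2(\pi)$ be the function $t\mapsto h_t(x)$, so that $\|H(x)\|\le1$. Let $v_i=\mathbb E_x[g_i(x)H(x)]$. The two halves of a pair are independent given the teacher, and therefore $G_{il}=\langle v_i,v_l\rangle$. Define
$$
\Phi(x)=\sum_ic_i(x)v_i,\qquad\Delta(x)=H(x)-\Phi(x).
$$
We track the potential $\mathbb E\|\Delta(x)\|^2$, which is initially at most 1.

If Step 2 shrinks $c(x)$, then afterwards $c(x)^\top\hat Gc(x)=4$, and (2) gives $\|\Phi(x)\|\ge1$. Shrinking a vector while keeping its norm at least 1 does not increase its distance from any point of the unit ball. So Step 2 does not increase the potential.

Let $\Delta_j$ be the residual after Step 2 of round $j$, and let $r_j=\mathbb E[g_j\Delta_j]$. Step 4 adds $g_j(x)(r_j+e)$ to $\Phi(x)$, where $\|e\|\le T\xi$ accounts for the estimation errors. The potential changes by at most
$$
-2\langle r_j,r_j+e\rangle+\|r_j+e\|^2=\|e\|^2-\|r_j\|^2 .
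$$
Consequently the potential never exceeds 2, and $\sum_j\|r_j\|^2\le2$.

Condition on the history before Step 3 of round $j$, and put $S_j=\mathbb E_\kappa\|\Delta_j\|_\kappa^2$. Since $g_j=\kappa(\cdot,x_0)$, we have $S_j=\mathbb E_{\kappa,x_0}\langle\Delta_j(x_0),r_j\rangle$. By Cauchy–Schwarz, $S_j^2\le2\,\mathbb E_{\kappa,x_0}\|r_j\|^2$. Thus $\mathbb E[S_J^2]\le4/T$, and $S_J<\alpha\theta$ with probability at least $1-\delta/2$.

Assume this event, and consider the state after Step 2 of round $J$. Let $f\in\mathcal F$ be $\alpha$-supported with weighting $\nu$, and put $b_i=\langle\nu,v_i\rangle$. Cauchy–Schwarz gives $bb^\top\preceq G/\alpha\preceq\hat G/\alpha$. Hence $u=2\hat G^{-1/2}b$ has norm at most $\Lambda$, and
$$
A(x):=\langle u,\phi_J(x)\rangle=\langle b,c(x)\rangle=\langle\nu,\Phi(x)\rangle .
$$
Therefore $f-A=\langle\nu,\Delta_J\rangle$, and $\mathbb E_\kappa\|f-A\|_\kappa^2\le S_J/\alpha<\theta$. By Definition 6, $\mathbb E|f-A|\le\epsilon$. ■

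To construct detectors, let $\mathrm{wt}(p)$ denote the sum of the absolute values of the coefficients of a polynomial $p$. Let $\kappa$ be the kernel (1) multiplied by $g(x)g(x')$, where $|g|\le1$. For every $p$ of total degree at most $d$,
$$
\Big|\mathbb E\big[(f-A)\,g\;p(\langle w,x\rangle,A/\Lambda)\big]\Big|\le3^{d/2}\,\mathrm{wt}(p)\,\|f-A\|_\kappa .
\tag{3}
$$
Indeed, $\psi(x)=3^{-d/2}g(x)(1,x,\phi(x))^{\otimes d}$, and $g$ times any monomial is a linear functional of $\psi(x)$ of norm at most $3^{d/2}$. If $p$ does not involve its first argument, (3) also holds with the term $\langle x,x'\rangle$ deleted from the kernel.

If we knew that $|A|\le1$, the test $\langle w,x\rangle$ would suffice, since $(f-A)\langle w,x\rangle\ge\gamma|f-A|$. The difficulty is that $A$ can overshoot, and rare overshoots can cancel this correlation. The next lemma gives a test that avoids the cancellation at every point.

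**Lemma 8** *There is a polynomial $p$ of degree $O(\log(\Lambda/(\gamma\epsilon)))$, with $\mathrm{wt}(p)\le(\Lambda/(\gamma\epsilon))^{O(\log(\Lambda/\epsilon))}$, such that for $\gamma\le|z|\le1$, $|a|\le\Lambda$ and $f=\mathrm{sign}(z)$,*
$$
(f-a)\,p(z,a/\Lambda)\ge|f-a|-4\epsilon .
$$

**Proof:** Set $L=\lceil\log(\Lambda^2/\epsilon)\rceil\ge4$, $r=\lceil\log(1/\gamma)/L\rceil$ and $K=2^r$. For $b\ge2$, let $N_{b,l}(z)=\prod_{i=0}^{l-1}(1+b^iz)$. If $z\in[b^{-l},1]$, then some $b^iz$ lies in $[1/b,1]$, and so
$$
|N_{b,l}(-z)|\le\frac{b-1}{b+1}\,N_{b,l}(z).
\tag{4}
$$
Put $p_\pm(z)=N_{K,L}(z)^2\pm N_{K,L}(-z)^2$. Since $K^{-L}\le\gamma$, (4) shows that for $\gamma\le|z|\le1$,
$$
p_-(z)=f\lambda\,p_+(z)\ \text{ for some }\lambda\in[1/K,1],\qquad1\le p_+(z)\le2K^{2L^2}.
$$

Next put $\zeta=(1-a^2)/\Lambda^2\in[-1,1]$, and define $U=N_{2,2L}(\zeta)^{40r}$ and $V=N_{2,2L}(-\zeta)^{40r}$. These are nonnegative and have three properties.

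- (i) If $\zeta\ge4^{-L}$, then $V\le U/(2K)$, by (4). If $\zeta\le-4^{-L}$, then $U\le V/(2K)$.
- (ii) If $|\zeta|\le4^{-L}$, then $U,V\le e^{40r}$, since $\sum_{i<2L}2^i|\zeta|\le1$.
- (iii) If $|\zeta|\ge2^{-L}$, then $\max(U,V)\ge\big(\prod_{i=L}^{2L-1}2^{i-L}\big)^{40r}\ge2^{10rL^2}$.

Let $p_0=p_-U-a\,p_+V$ and $\sigma=fa$. Then $|f-a|=|1-\sigma|$ and
$$
(f-a)p_0=p_+\cdot(1-\sigma)(\lambda U-\sigma V).
$$
If $\zeta\ge4^{-L}$, then $|\sigma|<1$ and $\lambda U-\sigma V\ge U/(2K)$. If $\zeta\le-4^{-L}$, then either $\sigma>1$ and $\sigma V-\lambda U\ge V/2$, or $\sigma<-1$ and $\lambda U-\sigma V\ge V$. In all of these cases,
$$
(f-a)p_0\ge|1-\sigma|\max(U,V)/(2K).
\tag{5}
$$
If $|\zeta|<4^{-L}$, then $|\sigma|\le2$ and (ii) applies. Setting $B=18K^{2L^2}e^{40r}/\epsilon$, we conclude that $(f-a)p_0/B\ge-\epsilon$ always.

Now suppose that $|1-a^2|\ge\epsilon$. Then $|\zeta|\ge2^{-L}$ and $|1-\sigma|\ge\epsilon/3$, so (5) and (iii) give
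$$
\frac{(f-a)p_0}{B}\ge\frac{\epsilon^2\,2^{10rL^2}}{108\,K^{2L^2+1}e^{40r}}\ge\Lambda+2 .
$$
The last step uses $(\Lambda+2)/\epsilon^2\le4^L$ and $7+2L+2rL^2+59r\le10rL^2$.

Take $p=p_0/B-2a$. The second term contributes $2\sigma(\sigma-1)\ge-1/2$ to $(f-a)p$. There are three cases.

- If $|1-a^2|\ge\epsilon$, then $(f-a)p\ge\Lambda+1\ge|f-a|$.
- If $|1-a^2|<\epsilon$ and $\sigma<0$, then $|\sigma|\ge1/2$, so $(f-a)p\ge|f-a|-\epsilon$.
- If $|1-a^2|<\epsilon$ and $\sigma>0$, then $|f-a|<\epsilon$, so $(f-a)p\ge-3\epsilon\ge|f-a|-4\epsilon$.

As a polynomial in $a/\Lambda$, $\zeta$ has weight at most 2. Weight is submultiplicative, so $p$ has degree $O(rL)$ and weight $2^{O(rL^2)}$. Finally, $rL\le L+\log(1/\gamma)$. ■

**Proof of Thm. 1:** Apply Lemma 8 with $\epsilon/5$ in place of $\epsilon$, and let $d$ be the degree of $p$. If $f$ has margin $\gamma$ and $\mathbb E|f-A|>\epsilon$, then $\mathbb E[(f-A)\,p(\langle w,x\rangle,A/\Lambda)]\ge\epsilon/5$. By (3) with $g\equiv1$, the kernel (1) is a detector of strength
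$$
\theta=\frac{\epsilon^2}{25\cdot3^d\,\mathrm{wt}(p)^2}\ge(\alpha\gamma\epsilon)^{O(\log(1/(\alpha\epsilon)))}.
$$
Lemma 7 completes the proof. ■

For a general class there is no vector $w$. Instead we find a region on which $A$ stays away from $\pm1$. If $f$ were indistinguishable from $A$ there, reweighting the examples by about $1/(1+yA)$ would give a noise-free learning problem whose labels look like fair coins. A distribution-free learner rules this out.

**Lemma 9** *A $(Q,\tau)$-learner yields a detector of strength $2^{-O(\ell)}/Q$ and cost $\mathrm{poly}(\mathcal T,2^\ell,\dim\phi)$, where $\ell=O(\Lambda^2\epsilon^{-4}\log(1/(\tau\epsilon)))$.*

**Proof:** Let $\beta=\epsilon^2/16$, let $d$ be the least odd integer with $2^d\ge21/(\tau\beta)$, and let $\ell=\lceil36d\Lambda^2/\beta^2\rceil$. The detector outputs
$$
\kappa(x,x')=g(x)g(x')\big((1+\langle\phi(x),\phi(x')\rangle)/3\big)^d .
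$$
With probability $1/2$ it takes $g\equiv1$. Otherwise it chooses $g$ as follows.

1. Extend $\phi(x)$ by one coordinate to a unit vector $\bar\phi(x)$. Draw standard Gaussian vectors $z_1,\ldots,z_\ell$, and partition $\mathcal X$ by the signs $s_i(x)=\mathrm{sign}\langle z_i,\bar\phi(x)\rangle$. Let $Z$ be the cell of a random $x_1\sim\mathcal D$, and let $\mathcal D_Z$ be the conditional distribution on $Z$.
2. Run the learner. Answer each query $q$ by an estimate of its mean $\bar q$ under $x\sim\mathcal D_Z$ and an independent uniform label. Use $\mathrm{poly}(Q,2^\ell)$ unlabeled examples, enough for all estimates to be within $\tau/2$ with probability $5/6$ when $\mathcal D(Z)\ge\beta2^{-\ell}$. Truncate the run if it exceeds its resource bounds, and use a constant classifier as its output.
3. List the queries, the constant 1, and the function $y\,h(x)$, where $h$ is the output classifier. Choose $q$ from this list and $y\in\{-1,+1\}$ uniformly, and set $g(x)=\mathbf 1(x\in Z)\,q(x,y)$.

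Suppose that $\mathbb E|f-A|>\epsilon$. Since $(f-A)^2=(1-A^2)-2A(f-A)$, either $|\mathbb E[A(f-A)]|\ge4\beta$ or $\mathbb E[1-A^2]\ge8\beta$. In the first case, (3) with $g\equiv1$ proves the claim. In the second case, $\Pr(|A|\le1-2\beta)\ge4\beta$, which we assume from now on.

The function
$$
\hat A(x)=\frac{\sqrt{\pi/2}}{\ell}\sum_{i=1}^\ell\langle z_i,(u,0)\rangle\,s_i(x)
$$
is constant on cells, and its mean over the $z_i$ is $A(x)$. Multiplying the summands by independent signs makes them Gaussian. By symmetrization, for every $x$,
$$
\big(\mathbb E_z|\hat A(x)-A(x)|^d\big)^{1/d}\le3\Lambda\sqrt{d/\ell}\le\beta/2 .
$$
Let $a=\hat A(x_1)$. By Markov's inequality, $|a-A(x_1)|>\beta$ has probability at most $2^{-d}$, and $\mathbb E_{\mathcal D_Z}|(A-a)/\beta|^d>\tau/20$ has probability at most $20\cdot2^{-d}/\tau$. Also, $\mathcal D(Z)<\beta2^{-\ell}$ has probability at most $\beta$. So with probability at least $2\beta$,
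$$
|a|\le1-\beta,\qquad\mathbb E_{\mathcal D_Z}|(A-a)/\beta|^d\le\tau/20,\qquad\mathcal D(Z)\ge\beta2^{-\ell}.
\tag{6}
$$

Fix such $Z$ and $a$. For $y\in\{-1,+1\}$, define
$$
\zeta_y=-\frac{y(A-a)}{1+ya},\qquad\omega_y=\frac1{1+ya}\sum_{i=0}^{d-1}\zeta_y^{\,i}.
$$
Then $(1+yA)\omega_y=1-\zeta_y^d$. Since $d$ is odd, $\omega_y>0$ everywhere. We may therefore define a distribution $\mathcal D'$ with density proportional to $\omega_{f(x)}(x)$ relative to $\mathcal D_Z$. It does not depend on the run of the learner.

For a query $q$, put $R_{q,y}=\mathbb E_{\mathcal D_Z}[(f-A)\,\omega_y\,q(x,y)]$. Writing $\mathbf 1(f=y)=\frac12(1+yA)+\frac y2(f-A)$ gives
$$
\mathbb E_{\mathcal D_Z}\big[\omega_{f(x)}\,q(x,f(x))\big]=\bar q-\frac12\sum_y\mathbb E_{\mathcal D_Z}\big[\zeta_y^d\,q(x,y)\big]+\frac12\sum_yyR_{q,y}.
$$
Let $\mathcal E$ be the event that all estimates are accurate and $|R_{q,y}|\le\tau/20$ for every listed $q$ and both $y$. On $\mathcal E$, by (6), the left side is within $\tau/10$ of $\bar q$. Taking $q=1$ shows that the normalizing constant of $\mathcal D'$ is within $\tau/10$ of 1. Hence $|\mathbb E_{\mathcal D'}[q(x,f(x))]-\bar q|\le\tau/5$ for every listed $q$. So all the answers were valid for $(\mathcal D',f)$. Yet $\mathbb E_{\mathcal D'}[fh]\le\tau/5$, and $h$ has error greater than $1/4$.

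Compare this run with one in which invalid answers are replaced by true values. The two runs coincide on $\mathcal E$, and the second fails with probability at most $1/3$. Thus $\Pr(\mathcal E)\le1/3$, and with probability at least $1/2$ some $|R_{q,y}|$ exceeds $\tau/20$. The detector picks this $(q,y)$ with probability at least $1/(2Q+4)$, and then
$$
|\mathbb E[(f-A)\,g\,\omega_y]|\ge\beta2^{-\ell}\tau/20 .
$$
As a polynomial in $A/\Lambda$, $\omega_y$ has degree less than $d$ and weight at most $(d/\beta)((\Lambda+1)/\beta)^d=2^{O(\ell)}$. Eq. (3) now gives the stated strength. ■

**Proof of Thm. 2:** Combine Lemmas 7 and 9. ■

**Proof of Corollary 3:** Let $u$ witness that $\phi$ linearizes $f$.

(a) Suppose that the Perceptron makes $M$ mistakes, and let $S$ be the total hinge loss of $u$ on the gold examples. Then $\mathbb E[S]\le N\epsilon$. The final weight vector has norm at most $\sqrt M$, and its inner product with $u$ is at least $M-S$. So $M\le S+\Lambda\sqrt M$, which implies $M\le2S+\Lambda^2$. A random iterate has expected error at most $\mathbb E[M]/N$.

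(b) At an instance $x$, the expected hinge loss of a real prediction $a$ is at least $1-|\bar h(x)|+\rho\,\mathbf 1(f(x)a\le0)$. The prediction $f(x)$ has loss exactly $1-|\bar h(x)|$, so the risk of $u$ is at most $1-\mathbb E|\bar h|+\epsilon$. Averaged projected stochastic gradient descent over the ball of radius $\Lambda$ exceeds this by at most $\Lambda/\sqrt N$ in expectation. ■

Both lower bounds rest on one way of hiding a classifier in a crowd. For a real function $h$ on a finite $\mathcal X$, let $P_h(x,y)=\mathcal D(x)(1+yh(x))/2$. This is a signed measure of total mass 1, and it is affine in $h$. A *strategy* is a function with values in $[-1,1]$. Under a crowd $\pi$, the law of $n$ examples from one teacher is $\int P_h^{\otimes n}d\pi(h)$.

**Lemma 10** *Fix finitely many strategies $\chi_j$ and numbers $b_j\ge0$ with sum $s$. There is a nonnegative measure $\mu$ on strategies, of mass at most $\Gamma=(2e)^n((1+s)^n-1)$, with the following property. For every $A=1+\sum_je_j\chi_j$ with $|e_j|\le b_j$, there is a nonnegative measure $\mu_A$ of the same mass such that*
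$$
P_A^{\otimes n}+\int P_h^{\otimes n}d\mu_A=P_1^{\otimes n}+\int P_h^{\otimes n}d\mu .
$$

**Proof:** Write $P_A=P_1+\sum_j\frac{e_j}2(P_{\chi_j}-P_{-\chi_j})$ and expand $P_A^{\otimes n}-P_1^{\otimes n}$. The result is symmetric, so each term $P_{g_1}\otimes\cdots\otimes P_{g_n}$ may be replaced by its symmetrization. By polarization, this equals
$$
\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}\frac{|I|^n}{n!}P_{g_I}^{\otimes n},\qquad g_I=\frac1{|I|}\sum_{i\in I}g_i .
$$
Each $g_I$ is a strategy. We have thus written $P_A^{\otimes n}-P_1^{\otimes n}=\int P_h^{\otimes n}d\lambda_A$ for a signed measure $\lambda_A$, whose total mass must be zero. Define $\mu$ by the same expansion, with every sign positive and every $e_j$ replaced by $b_j$. Then $|\lambda_A|\le\mu$, and the mass of $\mu$ is at most $((1+s)^n-1)2^nn^n/n!\le\Gamma$. Take $\mu_A=\mu-\lambda_A$. ■

Given $f$ and $A$, let $\pi_{f,A}$ be the crowd obtained by adding a unit mass at $f$ to $\mu_A$ and normalizing. At least a $1/(1+\Gamma)$ fraction of its teachers label by $f$. Its law on $n$ examples equals a *reference law*, independent of $f$ and $A$, plus a multiple in $[0,1]$ of $P_f^{\otimes n}-P_A^{\otimes n}$.

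**Proof of Thm. 4:** Let $\mathcal D$ be uniform on a grid with $a=\lfloor1/(800\alpha)\rfloor$ rows and $b=\lfloor1/(3\epsilon)\rfloor$ columns. Let $S$ contain one independent uniform point from each row, and put $f_S=1-2\cdot\mathbf 1_S$. Embed each point $x$ as $(\mathbf e_x,1)/\sqrt2$. The vector $(-2\cdot\mathbf 1_S,1)$ shows that $f_S$ has margin $1/\sqrt{8a+2}\ge\sqrt\alpha$.

For a uniformly random $\chi:\mathcal X\to\{-1,+1\}$, symmetry gives
$$
\mathbb E_\chi\Big[\chi(x)\,\mathrm{sign}\sum_{x'\in S}\chi(x')\Big]=c_a\mathbf 1_S(x),\qquad c_a=\frac1a\,\mathbb E\Big|\sum_{x'\in S}\chi(x')\Big|\ge\frac1{\sqrt{3a}},
$$
where $\mathrm{sign}(0)=0$ and the last step is Khintchine's inequality. So Lemma 10 applies to $A=f_S$ with $n=2$ and $s\le4\sqrt a$. Here $1+\Gamma\le(10e)^2a\le1/\alpha$. The crowds $\pi_{f_S,f_S}$ therefore have an $\alpha$ fraction of perfect teachers, and their pairs carry no information about $S$.

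Suppose that there are at most $ab/4$ gold examples. In any row, with probability at least $1/2$, both the negative point and its cyclic successor are unseen. Whenever the negative point is unseen, it is conditionally uniform among the unseen points of the row. If there are at least two of these, any classifier makes at least one mistake in the row in expectation. The expected error is thus at least $1/(2b)>\epsilon$. ■

**Proof of Thm. 5:** Write $M=2^b$, and set $\ell=b^2$, $N=2^{\ell/2}$ and
$$
C=\left\lfloor\frac{\log(1/\epsilon)}{2\log(\ell+1)}\right\rfloor .
$$
For a small enough constant $c\le1/10$, we have $6\le C\le b/4$.

*The class.* Take $N$ instances $x$ and $N$ indices $v$. Give each an independent uniform word of length $\ell$ over the alphabet $\mathbb F_2^b$, with letters $x_i$ or $v_i$. Let $S_v=\{x:x_i\ne v_i\text{ for all }i\}$. Independently for each $v$ and $x\in S_v$, set $f_v(x)=-1$ with probability $4\epsilon$. All other values are $+1$. Let $\mathcal D$ be uniform, and define
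$$
\bar f_v=1-8\epsilon\mathbf 1_{S_v},\qquad r_v=f_v-\bar f_v,\qquad A_v(x)=1-8\epsilon\sum_{I\subseteq[\ell],\,|I|\le C}(-1)^{|I|}\mathbf 1(x_I=v_I).
$$
We fix an outcome with the following properties, where $\mathbb E_v$ is the average over indices.

- (i) Every product set of words with density at most $2^{-\ell}$ contains the words of fewer than $4M$ instances and fewer than $4M$ indices.
- (ii) $\mathbb E_v\mathbb E_x|\bar f_v-A_v|\le10M^{-C/2}$.
- (iii) $\mathbb E_v[1-\mathcal D(S_v)]\le10\ell/M$.
- (iv) The matrix $W_{vv'}=\mathbb E_x[r_vr_{v'}]$ has Frobenius norm at most $18\sqrt N$.

By a union bound, (i) fails with probability at most $2\cdot2^{M\ell}(N2^{-\ell})^{4M}=o(1)$. Each other property fails with probability at most $1/10$, by Markov's inequality. For (ii), the Bonferroni inequalities bound the expectation by $\binom\ell{C+1}M^{-C-1}\le M^{-C/2}$. For (iii), the expectation is at most $\ell/M$. For (iv), given the words, the values $r_v(x)$ are independent, centered and bounded by 2, so $\mathbb E\|W\|_F^2\le32N$.

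*A distribution-free learner.* With tolerance $\tau=1/(100M\ell)$, ask for $\Pr(x_i=a,\,y=-1)$ for every position $i$ and letter $a$. Let $L_i$ contain the letters whose answer is at most $\tau$. The target's word lies in $\prod_iL_i$, and the negative examples outside $\prod_iL_i^c$ have mass at most $2\tau M\ell$. The densities of these two product sets multiply to at most $4^{-\ell}$, so (i) applies to one of them.

If it applies to the first, query the error of each candidate $f_v$ and output the best. If it applies to the second, ask for the negative mass of each instance in it, and predict $-1$ exactly where the answer exceeds $\tau$. The error is at most $1/4$ in both cases.

*The crowds.* Each $\mathbf 1(x_I=v_I)$ is the average of $\chi(v_I)\chi(x_I)$ over the characters $\chi$ of $(\mathbb F_2^b)^I$. So Lemma 10 applies to all $A_v$ at once, with $s\le8\epsilon(\ell+1)^C\le8\sqrt\epsilon$. In particular, $|A_v|\le2$. Since $n\le\frac1{10}\log(1/\epsilon)$, we have $\Gamma\le1/99$ for large $M$. Thus 99% of the teachers in $\pi_{f_v,A_v}$ are perfect.

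*Queries reveal little.* Expanding an $n$-label query $q$ in the labels gives
$$
\int q\,dP_h^{\otimes n}=\sum_{I\subseteq[n]}\mathbb E\Big[q_I(x^{(1)},\ldots,x^{(n)})\prod_{i\in I}h(x^{(i)})\Big],\qquad|q_I|\le1 .
$$
Replace $f_v$ by $\bar f_v$, one factor at a time. This produces at most $n2^n$ terms $\langle q_I,r_v\otimes g_v\rangle$, where $g_v$ depends on the other $n-1$ instances and $|g_v|\le1$. The Gram matrix of the functions $r_v\otimes g_v$ is bounded entrywise in absolute value by $|W|$, so its operator norm is at most $18\sqrt N$. Hence $\mathbb E_v|\langle q_I,r_v\otimes g_v\rangle|\le5N^{-1/4}$. Next replace $\bar f_v$ by $A_v$ in the same way, using (ii). Altogether,
$$
\mathbb E_v\Big|\int q\,d\big(P_{f_v}^{\otimes n}-P_{A_v}^{\otimes n}\big)\Big|\le n4^n\big(5N^{-1/4}+10M^{-C/2}\big)\le M^{-C/3}.
$$

Consider an algorithm that makes at most $M^{C/8}$ queries of tolerance at least $M^{-C/8}$. Fix its coins and answer by the reference law. By Markov's inequality, all answers are valid for all but an $M^{-C/12}$ fraction of the indices $v$. The resulting classifier $h$ does not depend on $v$. Since $\bar f_v\ge0$, its error is
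$$
\tfrac12\big(1-\mathbb E[hf_v]\big)\ge4\epsilon\,\mathcal D(S_v)-\tfrac12\big|\mathbb E[hr_v]\big| .
$$
By (iv), $\mathbb E_v|\mathbb E[hr_v]|\le5N^{-1/4}=o(\epsilon)$. Together with (iii), this shows that the error exceeds $\epsilon$ for a $1-o(1)$ fraction of the indices. Averaging over the coins, the algorithm fails for some $v$ with probability $1-o(1)$, against the oracle that gives the reference answer whenever it is valid. Since $C=\Omega(\log(1/\epsilon)/\log\log M)$, the theorem follows. ■

## 5 Conclusions and Future Research

Two labels say almost nothing about the teacher who gave them. Across a crowd, however, they determine features in which every learnable opinion with enough support is nearly linear. The learner can then recover the truth without identifying a good teacher or repeating a label.

Several questions remain. Theorem 1 is quasi-polynomial in $1/\alpha$ and $1/\epsilon$, in both time and crowd labels. Theorem 5 concerns a specially constructed class, so a fully polynomial algorithm for large-margin classifiers is not excluded. For general classes, there is a wide gap between the exponents of Theorems 2 and 5. It would also be useful to handle reliable teachers who share a small systematic bias, and to test whether a few rounds with a low-degree kernel already help on real data.
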